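# The Gaussian Cooperative Multiple Access Channel with Delayed CSI at the Common-Message Encoder: Exact Capacity at Individual Rates Above 1.15 Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian cooperative multiaccess channel $Y=X_1+X_2+S+Z$. Both encoders know a common message, and Encoder 1 also has an individual message. Only Encoder 2 learns the interference $S$, strictly causally, and no terminal observes the noise $Z$. Zaidi and Shamai found the largest individual rate when $Z=0$. For all positive powers and variances, we determine exactly the part of the capacity region in which the individual rate is at least $R_*=1.1495\ldots$ bits. We determine the rest to within $0.13$ bit. In particular, the Gaussian Wyner–Ziv rate is the capacity of the channel with a delayed-CSI helper whenever that rate is at least $R_*$. This statement is false for every smaller threshold.

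The converse rests on a new inequality. We find, at every signal-to-noise ratio, the best dimension-free bound on $I(X;X+T)$ for independent $X$ and $T$, in terms of the power of $X$ and the Fisher information of $T$. The proof couples two Langevin diffusions through negatively correlated noises. Under explicit conditions on the powers, the inequality also gives the whole capacity region of the model with independent messages and of the weak Gaussian Z-interference channel.

## I. Introduction

This paper concerns a two-user Gaussian multiple access channel (MAC) with additive interference and additive noise. Encoder 1 knows a common message and an individual message, and has no channel state information (CSI). Encoder 2 knows only the common message, but it observes the past of the interference. It can spend its power on coherent transmission with Encoder 1, or on describing the past interference to the receiver. When there is no common message, it is a pure helper.

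Zaidi and Shamai [1, Section IV] gave an inner bound for this model. They proved it tight in the helper case when the state is a function of the inputs and the output. For $Y=X_1+X_2+S$, with powers $P_1,P_2$ and state variance $Q$, the capacity is then $\frac12\log(1+(P_1+P_2)/Q)$.

Any amount of receiver noise destroys that functional relation. Part of the helper's description is then wasted, and the achievable rate falls below the cut-set-type bounds. The question is whether another use of the delayed CSI avoids the waste.

We show that, above an explicit rate, none does. With noise variance $N>0$, the helper capacity is

$$
\frac12\log\Big(1+\frac{P_1}{N+D}\Big),\qquad D=Q\,\frac{P_1+N}{P_1+P_2+N}, \tag{1}
$$

whenever this number is at least $R_*\approx1.15$ bits. More generally, we characterize all achievable rate pairs whose individual rate is at least $R_*$. For every positive value of (1) below $R_*$, there is a channel on which time sharing does strictly better. Below $R_*$ we do not determine the region exactly, but our bounds differ by less than $0.13$ bit.

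The difficulty in the converse is that the helper shapes the effective noise $X_2^n+S^n+Z^n$, which can be far from Gaussian and have long memory. Encoder 1 can match its codebook to that law. We therefore bound the capacity of an arbitrary $n$-dimensional additive noise channel by a function of the Fisher information of the noise. The bound is sharp both where Gaussian vectors attain it and where time sharing is needed.

### A. Related Work

Lapidoth and Steinberg [2], [3] showed that strictly causal states can enlarge the capacity region of a MAC. Li, Simeone and Yener [4], [5] extended their scheme and studied a relay that learns the state with delay. The MAC capacity results for Gaussian examples in [1]–[4] concern channels in which the inputs and the output determine the state.

For Gaussian $X$, the bound we need follows from Costa's concavity of entropy power [6]. Courtade's reverse entropy power inequality [7] allows other inputs, but it involves their Fisher information, which is infinite for a codebook. The transportation estimates of Polyanskiy and Wu [8] apply to codebooks, and settled a corner point of the Gaussian interference channel.

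The work closest to our inequality also concerns interference channels. Costa, Nair, Ng and Wang [9] conjectured a Gaussian extremal property that would determine the capacity region of the Z-interference channel. Liu [10] disproved it for some parameters. As a compact form of the remaining difficulty, he proposed the limiting problem

$$
\sup\big\{h(X+T)-h(T)-\tfrac12J(T)\big\}, \tag{2}
$$

where $X$ has power at most $L$ and is independent of $T$, and $J$ denotes Fisher information. He proved that the Gaussian stationary point is locally optimal for $L>1.5$. Theorem 1 below shows that it is globally optimal, in every dimension, for $L\ge4.922$. For smaller $L$, the theorem gives the supremum of (2) per coordinate over all dimensions. A counterexample to the general optimality of Gaussian Han–Kobayashi coding has recently been reported in [11].

Several tools in our proof are classical: the de Bruijn identity and Stam's inequality [12], the spectral calculus of reversible diffusions [13], and entropy production along a diffusion [14]. Langevin processes with correlated noises are used for variance reduction in sampling [15]. The role of Gaussian mixtures in the stability of related inequalities was brought out by Eldan, Lehec and Shenfeld [16]. Our time-sharing example adapts Costa's noiseberg idea [17].

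### B. Outline and Notation

Section II defines the model, and Section III states the extremal inequality. Section IV contains the bounds and the capacity results. Section V treats two related channels, and Section VI concludes. The longer proofs are in the appendices.

Logarithms are natural, and numerical rates are converted to bits where indicated. We write $\mathsf C(s)=\frac12\log(1+s)$. For a random vector $T$ with density $p$, we write $J(T)=\mathbb E\|\nabla\log p(T)\|^2$. Let $s_*=3.92155\ldots$ be the positive solution of $\mathsf C(s)=s/(1+s)$, and put $R_*=\mathsf C(s_*)$. Define

$$
\psi(s)=\begin{cases}R_*\sqrt{s/s_*},&0\le s\le s_*,\\ \mathsf C(s),&s\ge s_*.\end{cases}
$$

The function $r\mapsto\psi(r^2)$ is increasing and concave. On $[0,\sqrt{s_*}]$, the difference $\psi(r^2)-\mathsf C(r^2)$ vanishes at both ends and has derivative $\frac{\sqrt{s_*}}{1+s_*}-\frac r{1+r^2}$. Hence $\psi>\mathsf C$ on $(0,s_*)$, and the largest difference is

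$$
\gamma:=\psi(1/s_*)-\mathsf C(1/s_*)=\frac1{1+s_*}-\mathsf C(1/s_*)<0.13\text{ bit}. \tag{3}
$$

## II. Problem Setup

The channel is

$$
Y_i=X_{1,i}+X_{2,i}+S_i+Z_i,\qquad i=1,\dots,n. \tag{4}
$$

The sequences $S^n$ and $Z^n$ are i.i.d. $\mathcal N(0,Q)$ and $\mathcal N(0,N)$, respectively. The messages $W_c$ and $W_1$ are uniform, with rates $R_c$ and $R_1$. The two sequences and the two messages are mutually independent. Throughout, $P_1,P_2,Q,N>0$.

**Definition 1.** A code consists of measurable encoders

$$
X_1^n=\phi_1(W_c,W_1),\qquad X_{2,i}=\phi_{2,i}(W_c,S^{i-1}),
$$

with $\mathbb E\|X_k^n\|^2\le nP_k$ for $k=1,2$, and a decoder that estimates $(W_c,W_1)$ from $Y^n$. The capacity region $\mathcal C$ is the closure of the set of nonnegative rate pairs attainable with vanishing average error probability. The helper capacity is $C_{\rm H}=\max\{R_1:(0,R_1)\in\mathcal C\}$.

For $p_1\in[0,P_1]$ and $p_2\in[0,P_2]$, we abbreviate

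$$
\Sigma=p_1+p_2+Q+N,\qquad \Gamma=\big(\sqrt{P_1-p_1}+\sqrt{P_2-p_2}\big)^2 .
$$

Here $p_k$ is the power that Encoder $k$ withholds from coherent transmission.

## III. An Extremal Inequality

**Theorem 1.** Let $X$ and $T$ be independent random vectors in $\mathbb R^n$, with $\mathbb E\|X-\mathbb EX\|^2\le nP$ and $J(T)\le nj$. Then

$$
I(X;X+T)\le n\,\psi(Pj). \tag{5}
$$

For every $P,j>0$, no number smaller than $\psi(Pj)$ makes (5) true in all dimensions.

**Proof:** See Appendix A, which uses two lemmas proved in Appendices B and C.

*Remark 1.* Scale $T$ so that the expected extremizer has unit variance. We give the receiver a second copy $T'$ of $T$ and then apply the maximum entropy bound. For this to lose nothing, $T'$ must be independent of $T$ in unit-variance Gaussian directions. It must also stay at a prescribed distance from $T$ in directions where the density of $T$ is nearly flat. For a general $T$ these directions vary from point to point, so no linear map separates them.

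The Langevin diffusion of $T$ does separate them, because it mixes quickly in the first kind of direction and behaves like Brownian motion in the second. Two independent runs from a common starting point never decorrelate completely. Driving them with opposite noises for a short final period removes the remaining correlation.

The converse proofs use the following consequence.

**Corollary 1.** Let $W$ take finitely many values. Let $X,T\in\mathbb R^n$ have finite second moments and be independent given $W$, with $h(T|W)>-\infty$. Let $Z\sim\mathcal N(0,NI)$ be independent of $(W,X,T)$. Define $p$ and $D$ by

$$
np=\mathbb E\|X-\mathbb E[X|W]\|^2,\qquad h(T+Z|W)-h(T|W)=n\,\mathsf C(N/D).
$$

Then $0<2\pi eD\le e^{2h(T|W)/n}$, and

$$
I(X;X+T+Z|W)\le n\,\psi\Big(\frac p{N+D}\Big).
$$

**Proof:** See Appendix D.

## IV. Strictly Causal States at the Common-Message Encoder

### A. Outer Bound on the Capacity Region

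Let $\mathcal R^{\rm out}$ be the set of nonnegative pairs $(R_c,R_1)$ that satisfy

$$
R_1\le\psi\Big(\frac{p_1}{N+D}\Big), \tag{6a}
$$

$$
R_1\le\frac12\log\frac\Sigma Q-\mathsf C\Big(\frac ND\Big), \tag{6b}
$$

$$
R_c+R_1\le\frac12\log\frac{\Sigma+\Gamma}Q-\mathsf C\Big(\frac ND\Big) \tag{6c}
$$

for some $p_1\in[0,P_1]$, $p_2\in[0,P_2]$ and $D\in(0,Q]$.

**Theorem 2.** For the channel (4), $\mathcal C\subseteq\mathcal R^{\rm out}$.

**Proof:** See Appendix E.

*Remark 2.* The parameter $D$ acts as the variance of the interference that the receiver cannot resolve. The converse defines it for an arbitrary code, without assuming that Encoder 2 quantizes anything.

### B. Inner Bound on the Capacity Region

Zaidi and Shamai [1, Theorem 5] proved that $(R_c,R_1)$ is achievable if

$$
\begin{aligned}
R_1&\le I(X_1;Y|U,V,X_2),\\
R_1&\le I(V,X_1,X_2;Y|U)-I(V;S|U,X_2),\\
R_c+R_1&\le I(U,V,X_1,X_2;Y)-I(V;S|U,X_2)
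\end{aligned} \tag{7}
$$

for some law $P_SP_UP_{X_1|U}P_{X_2|U}P_{V|S,U,X_2}$. Their statement is for finite alphabets. It carries over to (4), for laws meeting the power constraints, by the usual quantization argument [18, Chapter 3].

Put

$$
D(p_1,p_2)=Q\,\frac{p_1+N}{p_1+p_2+N},\qquad s(p_1,p_2)=\frac{p_1}{N+D(p_1,p_2)}.
$$

Let $\mathcal R^{\rm in}$ be the set of nonnegative pairs that satisfy

$$
R_1\le\mathsf C\big(s(p_1,p_2)\big),\qquad R_c+R_1\le\mathsf C\big(s(p_1,p_2)\big)+\mathsf C(\Gamma/\Sigma) \tag{8}
$$

for some $p_1\in[0,P_1]$ and $p_2\in[0,P_2]$.

**Proposition 1.** We have $\mathcal R^{\rm in}\subseteq\mathcal C$. Moreover, $\mathcal R^{\rm in}$ is the region obtained from $\mathcal R^{\rm out}$ by replacing $\psi$ with $\mathsf C$.

**Proof:** In (7), take $X_k=\sqrt{P_k-p_k}\,U+\sqrt{p_k}\,G_k$, where $U,G_1,G_2$ are independent standard Gaussians. Let $V$ be $S$ plus independent Gaussian noise, with $\operatorname{Var}(S|V)=D$; for $D=Q$, let $V$ be constant. This gives (6) with $\mathsf C$ in place of $\psi$.

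When $D=D(p_1,p_2)$, the first two bounds coincide and we obtain (8). A smaller $D$ only decreases (6b) and (6c). If $D(p_1,p_2)<D\le Q$, reduce $p_2$ until $D(p_1,p_2)=D$. Then (6a) is unchanged and (6b) equals it. The bound (6c) does not decrease, because

$$
\Sigma+\Gamma=P_1+P_2+Q+N+2\sqrt{(P_1-p_1)(P_2-p_2)}.
$$

So other values of $D$ add no rate pairs. ∎

### C. Capacity Results

**Theorem 3.** For the channel (4) with any $P_1,P_2,Q,N>0$,

$$
\mathcal C\cap\{R_1\ge R_*\}=\mathcal R^{\rm in}\cap\{R_1\ge R_*\}.
$$

Furthermore, every $(R_c,R_1)\in\mathcal C$ satisfies $(R_c,\max\{R_1-\gamma,0\})\in\mathcal R^{\rm in}$, where $\gamma<0.13$ bit.

**Proof:** If $R_1\ge R_*$, then (6a) forces $p_1/(N+D)\ge s_*$. On that range $\psi=\mathsf C$. The first claim thus follows from Theorem 2 and Proposition 1. The second follows from the same results and (3). ∎

**Corollary 2.** Let $s_0=s(P_1,P_2)$. If $s_0\ge s_*$, then $C_{\rm H}=\mathsf C(s_0)$, which is formula (1). In particular, this holds for every helper power when $P_1\ge s_*(Q+N)$. For all parameters, $\mathsf C(s_0)\le C_{\rm H}\le\mathsf C(s_0)+\gamma$.

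**Proof:** The function $s(p_1,p_2)$ is nondecreasing in both arguments. Apply Theorem 3 with $R_c=0$. ∎

**Example 1.** Let $P_1=P_2=10$ and $Q=N=1$. Without CSI, the largest individual rate is $1.292$ bits. The cut-set-type bound $\min\{\mathsf C(P_1/N),\mathsf C((P_1+P_2)/(Q+N))\}$ is $1.730$ bits. Here $s_0=6.5625>s_*$, so $C_{\rm H}=\log_2 2.75\approx1.459$ bits.

The threshold in Theorem 3 and Corollary 2 cannot be replaced by a smaller constant.

**Proposition 2.** For every $R\in(0,R_*)$, there are $P_1,P_2,Q,N>0$ for which $\mathsf C(s_0)=R$ and $C_{\rm H}>R$.

**Proof:** See Appendix F.

## V. Two Related Channels

Suppose first that, in (4), the encoders have independent messages $W_1$ and $W_2$, so that $X_1^n=\phi_1(W_1)$ and $X_{2,i}=\phi_{2,i}(W_2,S^{i-1})$. This is the Gaussian model of [3] and [4, Remark 4], with receiver noise added.

**Theorem 4.** If $P_1\ge s_*(Q+N)$, the capacity region of this model is the set of nonnegative pairs that satisfy

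$$
\begin{aligned}
R_1&\le\mathsf C\Big(\frac{P_1}{N+D}\Big),\\
R_2&\le\mathsf C\Big(\frac{P_2+N}Q\Big)-\mathsf C\Big(\frac ND\Big),\\
R_1+R_2&\le\mathsf C\Big(\frac{P_1+P_2+N}Q\Big)-\mathsf C\Big(\frac ND\Big)
\end{aligned} \tag{9}
$$

for some $D\in(0,Q]$. Without the condition on $P_1$, the same description holds for pairs with $R_1\ge R_*$.

Next consider the Z-interference channel

$$
Y_1=X_1+Z_1,\qquad Y_2=\sqrt g\,X_1+X_2+Z_2,
$$

with $0<g<1$, standard Gaussian noises and powers $P_1,P_2$. Receiver $k$ decodes the message of Transmitter $k$.

**Theorem 5.** If $P_2\ge s_*(1+gP_1)$, the capacity region of this channel is the set of nonnegative pairs that satisfy

$$
\begin{aligned}
R_1&\le\mathsf C(P_1),\\
R_2&\le\mathsf C\Big(\frac{P_2}{1+gp}\Big),\\
R_1+R_2&\le\mathsf C(gP_1+P_2)+\mathsf C(p)-\mathsf C(gp)
\end{aligned} \tag{10}
$$

for some $p\in[0,P_1]$. Without the condition on $P_2$, the same description holds for pairs with $R_2\ge R_*$.

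**Proof:** Both theorems are proved in Appendix G.

## VI. Concluding Remarks

At individual rates of at least $R_*$, Gaussian state compression together with coherent transmission of the common message is an optimal use of the delayed CSI in (4). The proof does not single-letterize the code. It attaches to the effective noise a measure on the half-line, which plays the role of the spectrum of an inverse covariance matrix, and reduces the converse to a scalar inequality.

The exact region below $R_*$ remains open, although Theorem 1 is sharp there. Its extremizers in that range have unbounded noise variance in some coordinates, and they do not give equality in the entropy estimate of Appendix D. Closing the remaining gap will require accounting for both effects.

## Appendix

### A. Proof of Theorem 1

Put $\ell=1+s_*$, so that $R_*=\frac12\log\ell=1-1/\ell$. Define $a>b>0$ by

$$
e^{-a}+e^{-b}=1,\qquad a+b=\ell/2 .
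$$

Thus $e^{-a}$ and $e^{-b}$ are the roots of $x(1-x)=e^{-\ell/2}$, which gives $a=2.361\ldots$ and $b=0.0989\ldots$. The only numerical facts used below are

$$
4.9<\ell<5,\qquad 2<a<2.5,\qquad b<0.1 .
$$

For $\lambda>0$, and with $c_u=1-e^{-u}$, define

$$
\theta(\lambda)=e^{-a\lambda}+e^{-b\lambda}-1,\qquad f=\max\{\theta,0\},
$$

$$
\delta(\lambda)=\int_0^{b/2}\frac2{c_u}\Big(e^{-u\lambda}\big(1-c_uf(\lambda)\big)-e^{-u}\Big)^2du,
$$

$$
v=\frac{1-\theta^2}\lambda,\qquad w=\frac{1-f^2}\lambda+\delta .
$$

The choice of $a$ and $b$ makes $\theta(1)=0$ and $v(0+)=\ell$. These are the two requirements in Remark 1.

**Lemma 1.** Let the law of $T$ be a centered finite mixture of Gaussians with common covariance $\epsilon I$. There are a measure $m$ on $(0,\infty)$ and a map $F:\mathbb R^n\to\mathbb R^n$ with the following properties. First,

$$
\int dm=n,\qquad\int\lambda\,dm=J(T). \tag{A-1}
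$$

Second, for every $\zeta>0$, there is a random vector $T'$, jointly distributed with $T$, such that

$$
h(T|T')\ge\frac12\int\log(2\pi e\,v)\,dm-\zeta,\qquad \mathbb E\|T-F(T')\|^2\le\int w\,dm. \tag{A-2}
$$

**Lemma 2.** For every $\lambda>0$,

$$
\log v+\lambda-1\ \ge\ \frac{w+\lambda-2}\ell\ \ge\ 0. \tag{A-3}
$$

*1) A linear form of the bound.* We may center $X$ and $T$. Assume first that $T$ is as in Lemma 1, and take $(T,T')$ independent of $X$. Then

$$
I(X;X+T)\le I(X;X+T|T')=h(X+T|T')-h(T|T').
$$

Fix $L\ge\ell$. Bounding the entropy by the cross-entropy with $\mathcal N(F(T'),LI)$ gives

$$
h(X+T|T')\le\frac n2\log(2\pi L)+\frac{nP+\mathbb E\|T-F(T')\|^2}{2L}.
$$

Insert (A-2) and let $\zeta\to0$:

$$
I(X;X+T)\le\frac{nP}{2L}+\frac12\int\Big(\log\frac Lv+\frac wL-1\Big)dm .
$$

Since $w+\lambda-2\ge0$, the first inequality in (A-3) remains true with $L$ in place of $\ell$. The integrand is therefore at most $\log L+(1-1/L)(\lambda-2)$. By (A-1),

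$$
\frac2nI(X;X+T)\le\frac PL+\log L+\Big(1-\frac1L\Big)\Big(\frac{J(T)}n-2\Big). \tag{A-4}
$$

*2) General $T$.* Let $G$ be an independent standard Gaussian vector, and let $\varphi_\epsilon$ be the density of $\sqrt\epsilon G$. Choose finitely valued $T_k$ converging to $T$ in law. Let $q_k$ be the density of $T_k+\sqrt\epsilon G$.

Both $q_k$ and $\nabla q_k$ converge pointwise. By Cauchy–Schwarz,

$$
\frac{\|\nabla q_k(y)\|^2}{q_k(y)}\le\epsilon^{-2}\,\mathbb E\big[\|y-T_k\|^2\varphi_\epsilon(y-T_k)\big].
$$

The right side converges pointwise, and both it and its limit have integral $n/\epsilon$. Generalized dominated convergence gives

$$
J(T_k+\sqrt\epsilon G)\to J(T+\sqrt\epsilon G)\le J(T).
$$

Mutual information is lower semicontinuous under weak convergence. Letting $k\to\infty$ and then $\epsilon\to0$ proves (A-4) for every $T$ with $J(T)<\infty$.

*3) Choice of scale.* Let $s=Pj$; the case $P=0$ is trivial. Multiplying $X$ and $T$ by a common factor changes neither $s$ nor $I(X;X+T)$.

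If $s\ge s_*$, scale so that $j=1$ and $P=s$, and take $L=1+s$. Then (A-4) gives $I(X;X+T)\le n\mathsf C(s)$.

If $s<s_*$, put $\alpha=\sqrt{s/s_*}$. Scale so that $j=\alpha$ and $P=\alpha s_*$, and take $L=\ell$. Then (A-4) gives $I(X;X+T)\le n\alpha R_*$. This proves (5).

*4) Sharpness.* For $s\ge s_*$, i.i.d. Gaussian vectors give equality.

For $s<s_*$, use the scale of the last step and independent Gaussian coordinates. On $k=\lceil\alpha n\rceil-1$ coordinates, let $X$ and $T$ have variances $s_*$ and $1$. On the others, let $X=0$ and give $T$ a variance large enough that $J(T)\le\alpha n$. Then $I(X;X+T)/n=kR_*/n\to\alpha R_*$. ∎

### B. Proof of Lemma 1

*1) The measure.* Let $p$ be the density of $T$, and let $\rho=\nabla\log p$. The field $\rho$ is smooth, and its derivatives of all positive orders are bounded. The diffusion $dT_r=\rho(T_r)dr+\sqrt2\,dB_r$ is reversible with respect to $p$. Its generator $\mathcal L=\Delta+\rho\cdot\nabla$ is self-adjoint on $L^2(p)$, with Dirichlet form $\int\|\nabla g\|^2p$. Its kernel consists of the constants [13].

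Let $E$ be the spectral resolution of $-\mathcal L$, and let $x_1,\dots,x_n$ be the coordinate functions. They are orthogonal to the constants because $T$ is centered. Define

$$
m(d\lambda)=\lambda\sum_{i=1}^n\langle x_i,E(d\lambda)x_i\rangle_{L^2(p)} .
$$

For a function $\phi$ with $|\phi(\lambda)|\le K(1+\lambda)$, let $\xi_\phi$ be the vector field with components $\phi(-\mathcal L)x_i$. The constant function $1$ gives $\xi_1(x)=x$, and $\phi(\lambda)=\lambda$ gives $-\rho$. The spectral theorem yields (A-1) and

$$
\mathbb E[\xi_\phi(T)\cdot\xi_\chi(T)]=\int\frac{\phi\chi}\lambda dm,\qquad
\mathbb E\langle\nabla\xi_\phi(T),\nabla\xi_\chi(T)\rangle=\int\phi\chi\,dm. \tag{B-1}
$$

The second formula uses the Hilbert–Schmidt product, and we need it only for bounded $\phi,\chi$. We take $F=\xi_f$.

*2) The coupling.* Fix $\eta\in(0,1)$. Start from $T_0=T_0'$ with density $p$, and let

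$$
dT_r=\rho(T_r)dr+\sqrt2\,dB_r,\qquad dT'_r=\rho(T'_r)dr+\sqrt2\,dB'_r .
$$

Put $r_1=(a-b)/2$. During the first phase, $0\le r\le r_1$, the Brownian motions are independent. During the second phase, $r_1<r\le a/2$, their increments have cross-covariance $-(1-\eta)I\,dr$.

Each process is stationary, and the pair is exchangeable. The coupling in the lemma is $(T_{a/2},T'_{a/2})$, with $\eta$ small.

Write $t=\max\{r-r_1,0\}$ and

$$
\theta_r(\lambda)=e^{-2r\lambda}+e^{-2t\lambda}-1 .
$$

Then $\theta_{a/2}=\theta$. Also $\partial_r\theta_r=2\lambda(\kappa-\theta_r)$, where $\kappa=0$ in the first phase and $\kappa=-1$ in the second. It follows that

$$
\partial_r\,\frac12\log(1-\theta_r^2)=\frac{(1+\kappa)\lambda}{1+\theta_r}+\frac{(1-\kappa)\lambda}{1-\theta_r}-2\lambda. \tag{B-2}
$$

*3) Correlations.* In the first phase, the two processes are independent given $T_0$. Hence

$$
\mathbb E[\xi_\phi(T_r)\cdot\xi_\chi(T_r')]=\int\frac{\phi\chi}\lambda\,\theta_r\,dm. \tag{B-3}
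$$

For the second phase, define the bilinear form

$$
\mathcal E_r(\phi,\chi)=\tfrac12\,\mathbb E\big\langle\nabla\xi_\phi(T_r)-\nabla\xi_\phi(T'_r),\ \nabla\xi_\chi(T_r)-\nabla\xi_\chi(T'_r)\big\rangle .
$$

It is positive semidefinite, and $\mathcal E_r(\phi,\phi)\le2\int\phi^2dm$. Adding a constant to either argument leaves it unchanged, because $\nabla\xi_1=I$. By exchangeability and (B-1),

$$
\mathbb E\langle\nabla\xi_\phi(T_r),\nabla\xi_\chi(T'_r)\rangle=\int\phi\chi\,dm-\mathcal E_r(\phi,\chi).
$$

Let $e_u(\lambda)=e^{-u\lambda}$. We have the martingale representation

$$
\xi_\phi(T_r)=\xi_{e_t\phi}(T_{r_1})+\sqrt2\int_{r_1}^r\nabla\xi_{e_{r-r'}\phi}(T_{r'})\,dB_{r'},
$$

and likewise for $T'$. For smooth test functions this is Itô's formula, and it extends to $L^2(p)$ by density. Itô's isometry and (B-3) at time $r_1$ now give

$$
\begin{aligned}
\mathbb E[\xi_\phi(T_r)\cdot\xi_\chi(T'_r)]={}&\int\frac{\phi\chi}\lambda\big(\theta_r+\eta(1-e^{-2t\lambda})\big)dm\\
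&+2(1-\eta)\int_0^t\mathcal E_{r-u}(e_u\phi,e_u\chi)\,du .
\end{aligned} \tag{B-4}
$$

Taking $\chi=\phi$ shows that, in both phases,

$$
\mathbb E\|\xi_\phi(T_r)-\xi_\phi(T'_r)\|^2\le2\int\frac{\phi^2}\lambda(1-\theta_r)\,dm. \tag{B-5}
$$

*4) The mean-square error.* Apply (B-4) at $r=a/2$ with $\phi=1$ and $\chi=f$. Since $f\ge0$ and $f\theta=f^2$,

$$
\mathbb E\|T_r-F(T_r')\|^2\le\int\frac{1-f^2}\lambda dm-4(1-\eta)\int_0^{b/2}\mathcal E_{r-u}(e_u,e_uf)\,du .
$$

Every positive semidefinite form satisfies $-4c\,\mathcal E(\phi,\chi)\le\mathcal E(\phi-c\chi,\phi-c\chi)$. Use $c=c_u$, and subtract the constant $e^{-u}$ from the argument on the right. This gives

$$
-4\,\mathcal E_{r-u}(e_u,e_uf)\le\frac2{c_u}\int\big(e_u(1-c_uf)-e^{-u}\big)^2dm .
$$

The integral of the right side over $u\in[0,b/2]$ is $\int\delta\,dm$. This proves the second inequality in (A-2).

*5) The entropy at short times.* In the first phase, reversibility shows that $(T_r,T'_r)$ has the law of $(T_{2r},T_0)$. By Girsanov's theorem and data processing, the average relative entropy of $T_{2r}$ given $T_0$, with respect to $\mathcal N(T_0,4rI)$, is at most $rJ(T)/2$. Hence

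$$
h(T_r|T'_r)\ge\frac n2\log(8\pi r)+\frac1{4r}\int\frac{1-e^{-2r\lambda}}\lambda dm-\frac r2J(T).
$$

The middle term tends to $n/2$ as $r\to0$. Define

$$
H(r)=h(T_r|T'_r)-\frac12\int\log\Big(2\pi e\,\frac{1-\theta_r^2}\lambda\Big)dm .
$$

In the first phase $(1-\theta_r^2)/\lambda\le4r$. Therefore

$$
\liminf_{r\to0}H(r)\ge0. \tag{B-6}
$$

*6) Entropy production.* We use the following standard identity [14]. Let $d\Xi_r=\beta(\Xi_r)dr+\sqrt{2A}\,d\widetilde B_r$, where $\beta$ is Lipschitz and $A$ is a constant positive definite matrix. Suppose that the initial law has finite entropy and second moment. Then $h(\Xi_r)$ is absolutely continuous in $r$, and for almost every $r$ its derivative is

$$
\mathbb E\big[\nabla\log\pi_r\cdot A\,\nabla\log\pi_r-\beta\cdot\nabla\log\pi_r\big],
$$

where $\pi_r$ is the density of $\Xi_r$.

Apply this to $\Xi_r=(T_r,T'_r)$ in each phase, starting from a positive time. Write $\nabla\log\pi_r=(\sigma,\sigma')$. Integrating out one variable gives

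$$
\mathbb E[\sigma|T_r]=\rho(T_r),\qquad\mathbb E[\sigma'|T_r]=0, \tag{B-7}
$$

and the symmetric relations. Let $\kappa'$ be the actual noise correlation, which is $0$ in the first phase and $-1+\eta$ in the second. Since $h(T'_r)$ is constant,

$$
\frac d{dr}h(T_r|T'_r)=\frac{1+\kappa'}2\mathbb E\|\sigma+\sigma'\|^2+\frac{1-\kappa'}2\mathbb E\|\sigma-\sigma'\|^2-2\int\lambda\,dm. \tag{B-8}
$$

By (B-7) and (B-1),

$$
\mathbb E\big[(\sigma\pm\sigma')\cdot(\xi_\phi(T_r)\pm\xi_\phi(T'_r))\big]=-2\int\phi\,dm .
$$

Expanding a square gives

$$
\mathbb E\|\sigma\pm\sigma'\|^2\ge4\int\phi\,dm-\mathbb E\|\xi_\phi(T_r)\pm\xi_\phi(T'_r)\|^2 .
$$

Choose $\phi=\lambda/(1\pm\theta_r)$, and use (B-5) for the minus sign and (B-3) for the plus sign. We obtain

$$
\mathbb E\|\sigma-\sigma'\|^2\ge\int\frac{2\lambda}{1-\theta_r}dm\quad\text{in both phases},
$$

$$
\mathbb E\|\sigma+\sigma'\|^2\ge\int\frac{2\lambda}{1+\theta_r}dm\quad\text{in the first phase}.
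$$

For $r$ bounded away from zero, these choices of $\phi$ are at most a constant times $1+\lambda$. They are therefore admissible, and (B-2) may be integrated against $m$.

Compare (B-8) with (B-2). In the first phase, $H'(r)\ge0$. In the second phase, drop the first term of (B-8) to get

$$
H'(r)\ge-\eta\int\frac\lambda{1-\theta_r}dm .
$$

The last integral is bounded on $[r_1,a/2]$, independently of $\eta$. Together with (B-6), this gives $H(a/2)\ge-O(\eta)$. Choosing $\eta$ small proves the first inequality in (A-2). ∎

### C. Proof of Lemma 2

*1) The range $\lambda\ge1$.* Put $q=(\lambda-1)^2/\lambda$. Here $f=0$, so $w+\lambda-2=q+\delta\ge0$. Using $e^{-2u}/c_u\le1/u$ and $(1-e^{-y})^2\le\min\{y^2,y\}$, we get

$$
\delta\le\int_0^{b/2}\frac2u\big(1-e^{-u(\lambda-1)}\big)^2du\le\min\Big\{\frac{b^2}4(\lambda-1)^2,\ b(\lambda-1)\Big\}.
$$

Writing $\lambda\delta=\delta+(\lambda-1)\delta$ gives $\delta\le(b^2/4+b)q\le0.11q$.

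Let $z=-\log(1+\theta)\ge0$. Since $1+\theta\ge e^{-b\lambda}$, we have $z\le\lambda/10$. Jensen's inequality, with weights $e^{-a}$ and $e^{-b}$, gives

$$
z\le(ae^{-a}+be^{-b})(\lambda-1)\le0.35(\lambda-1),
$$

where we used $e^{-a}=1-e^{-b}<0.1$. Next,

$$
-\log(1-\theta^2)=z-\log(2-e^{-z})\le\min\{z,z^2\}.
$$

The bound $z^2$ holds because the derivative in $z$ is $2(e^z-1)/(2e^z-1)\le2z$.

This minimum is at most $q/4$:

- For $1\le\lambda\le2$, we have $z^2\le0.1225(\lambda-1)^2\le q/4$.
- For $2\le\lambda\le3$, we have $z^2\le\lambda^2/100\le\lambda/16\le q/4$.
- For $\lambda\ge3$, we have $z\le\lambda/9\le q/4$.

Finally, $\lambda-1-\log\lambda\ge q/2$, because $\log\lambda\le(\lambda-1/\lambda)/2$ for $\lambda\ge1$. Therefore

$$
\log v+\lambda-1\ge\frac q4\ge\frac{1.11\,q}\ell\ge\frac{w+\lambda-2}\ell .
$$

*2) A bound on $\theta$ for $0<\lambda\le1$.* On this range $f=\theta\ge0$, so $w=v+\delta$. Let $A=\ell/2-1$. We claim that

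$$
\theta\le\frac{1-\lambda}{1+A\lambda}. \tag{C-1}
$$

The function $\Theta=(1+A\lambda)\theta-(1-\lambda)$ satisfies $\Theta(0)=\Theta'(0)=\Theta(1)=0$. Moreover,

$$
e^{a\lambda}\Theta''=\big[a^2(1+A\lambda)-2aA-2bAe^{(a-b)\lambda}\big]+b^2(1+A\lambda)e^{(a-b)\lambda}.
$$

The last term is increasing. Since $be^{a-b}=b/(e^b-1)\le1$, the bracket has derivative at least $aA(a-2)>0$ on $[0,1]$.

Thus $\Theta$ is first concave and then convex on $[0,1]$, with either part possibly empty. It is nonpositive on the concave part by its double zero at $0$. It is then nonpositive on the convex part because $\Theta(1)=0$. This proves (C-1).

*3) A bound on $v$ for $0<\lambda\le1$.* Put

$$
y=\ell/v,\qquad y_2=\ell\lambda+(1-\lambda)^2,\qquad y_1=y_2-0.18\,\lambda(1-\lambda)^2 .
$$

Since $1-\theta\le(a+b)\lambda=\ell\lambda/2$, we have $y\ge1$. By (C-1),

$$
y=\ell\lambda+\ell\lambda\frac{\theta^2}{1-\theta^2}\le\ell\lambda+\frac{(1-\lambda)^2}{1+(\ell/4-1)\lambda}\le y_1,
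$$

where the last step uses $1-4/\ell>0.18$. In particular,

$$
(2-\lambda)/v\le\lambda(2-\lambda)+(1-\lambda)^2=1 .
$$

This proves $w+\lambda-2\ge0$.

Let $G(y)=\log y+1/y-1$, which is increasing for $y\ge1$. Because $\log\ell=2R_*=2-2/\ell$, the first inequality in (A-3) is equivalent to

$$
G(y)+\delta/\ell\le R_*\lambda. \tag{C-2}
$$

We have $y_1-1\ge2.5\lambda$ and $y_2\le5$. So $G'(x)=(x-1)/x^2\ge\lambda/10$ for $x\in[y_1,y_2]$, and

$$
G(y)\le G(y_1)\le G(y_2)-0.018\,\lambda^2(1-\lambda)^2. \tag{C-3}
$$

*4) A bound on $\delta$ for $0<\lambda\le1$.* The quantity that is squared in the definition of $\delta$ can be written in two ways:

$$
(e^{-u\lambda}-e^{-u})-c_ue^{-u\lambda}\theta=c_u(1-e^{-u\lambda}\theta)-(1-e^{-u\lambda}).
$$

On the left, both terms lie in $[0,c_u(1-\lambda)]$, by convexity of the exponential and (C-1). On the right, both terms lie in $[0,3c_u\lambda]$, since $1-\theta\le2.5\lambda$ and $u\le0.05$. The absolute value of the quantity is therefore at most

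$$
c_u\min\{1-\lambda,3\lambda\}\le4c_u\lambda(1-\lambda).
$$

Since $c_u\le u$,

$$
\delta/\ell\le4b^2\lambda^2(1-\lambda)^2/\ell\le0.01\,\lambda^2(1-\lambda)^2. \tag{C-4}
$$

*5) Conclusion.* By (C-3) and (C-4), inequality (C-2) follows if $\Phi(\lambda)=R_*\lambda-G(y_2(\lambda))$ is nonnegative on $[0,1]$. Direct substitution gives $\Phi(0)=\Phi(1)=\Phi'(1)=0$.

Put $\tau=y_2-1$, which increases with $\lambda$, and $c=(\ell-2)^2$. The derivative of $G(y_2(\lambda))$ is nonnegative, and its square is

$$
\frac{\tau^2(c+4\tau)}{(1+\tau)^4}.
$$

The derivative of this expression in $\tau$ has the sign of $2c+(12-2c)\tau-4\tau^2$. For $\tau>0$, that sign changes exactly once, from positive to negative. So $\Phi$ is first concave and then convex.

On the convex part of $[0,1]$, if there is one, $\Phi\ge0$ by its double zero at $1$. On the concave part, $\Phi\ge0$ because it is nonnegative at both ends. ∎

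### D. Proof of Corollary 1

The conditional entropy power inequality gives

$$
e^{2h(T+Z|W)/n}\ge e^{2h(T|W)/n}+2\pi eN .
$$

Hence $D$ is well defined and satisfies the stated bound.

Let $G$ be an independent standard Gaussian vector. Let $nj(t)$ be the Fisher information of $T+\sqrt tG$ given $W$, averaged over $W$. Stam's inequality [12], for independent summands, has the linear form

$$
J(A+B)\le\alpha^2J(A)+(1-\alpha)^2J(B),\qquad 0\le\alpha\le1 .
$$

Averaging over $W$ and optimizing $\alpha$ gives

$$
\frac1{j(N)}\ge\frac1{j(t)}+N-t,\qquad0<t<N .
$$

Put $D_0=1/j(N)-N\ge0$. Then $j(t)\ge1/(D_0+t)$. For $0<\epsilon<N$, the de Bruijn identity gives

$$
\begin{aligned}
n\mathsf C(N/D)&\ge h(T+Z|W)-h(T+\sqrt\epsilon G|W)\\
&=\frac n2\int_\epsilon^Nj(t)\,dt\ \ge\ \frac n2\log\frac{D_0+N}{D_0+\epsilon}.
\end{aligned}
$$

Letting $\epsilon\to0$ shows that $D_0\ge D$. Equivalently, $j(N)\le1/(N+D)$.

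Now apply Theorem 1 to $X$ and $T+Z$ for each value of $W$. The function $(P,j)\mapsto\psi(Pj)$ is concave, being an increasing concave function of $\sqrt{Pj}$. Jensen's inequality completes the proof. ∎

### E. Proof of Theorem 2

Fix a code of length $n$, and omit the superscript $n$ on vectors. Put

$$
T=X_2+S,\qquad np_k=\mathbb E\|X_k-\mathbb E[X_k|W_c]\|^2 .
$$

Given $W_c$, the vectors $X_1$ and $T$ are independent.

Strict causality has two consequences. First, for each value of $W_c$, the map $S\mapsto T$ adds to each coordinate a function of the earlier ones. It is thus a bijection that preserves Lebesgue measure, and

$$
h(T|W_c)=\frac n2\log(2\pi eQ). \tag{E-1}
$$

Second, $S_i$ is independent of $(W_c,X_{1,i},X_{2,i})$. Hence

$$
\mathbb E\|Y-\mathbb E[Y|W_c]\|^2=n\Sigma .
$$

Also $\mathbb E\|\mathbb E[X_k|W_c]\|^2\le n(P_k-p_k)$. The triangle inequality then gives $\mathbb E\|Y\|^2\le n(\Sigma+\Gamma)$.

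Define $D$ as in Corollary 1, with $W=W_c$. By (E-1), $D\le Q$ and

$$
h(Y|W_c,W_1)=h(T+Z|W_c)=\frac n2\log(2\pi eQ)+n\mathsf C(N/D). \tag{E-2}
$$

The left side is at most $\frac n2\log(2\pi e(P_2+Q+N))$, so $D\ge QN/(P_2+N)$.

By Fano's inequality, up to terms that are $o(n)$,

$$
nR_1\le I(X_1;Y|W_c)=h(Y|W_c)-h(T+Z|W_c),
$$

$$
n(R_c+R_1)\le h(Y)-h(T+Z|W_c).
$$

Corollary 1, applied to the first line, gives (6a). The Gaussian maximum entropy bound and (E-2) give (6b) and (6c). The parameters $(p_1,p_2,D)$ lie in a compact set on which these bounds are continuous. Passing to a convergent subsequence finishes the proof. ∎

### F. Proof of Proposition 2

Put $s=e^{2R}-1$ and $\alpha_0=R/R_*\in(0,1)$. Since

$$
\psi(\alpha_0^2s_*)=R=\mathsf C(s)<\psi(s),
$$

we have $\alpha_0^2s_*<s$. Comparing derivatives at $N=0$, we can therefore fix $N\in(0,1/s_*)$ such that

$$
\alpha_0\log(1-N\alpha_0s_*)>\log(1-Ns). \tag{F-1}
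$$

Take $P_1=1$. For large $Q$, choose $P_2$ so that $D(P_1,P_2)=1/s-N$. Then $\mathsf C(s_0)=R$, and $P_2\to\infty$ as $Q\to\infty$. With $\Sigma=1+P_2+Q+N$,

$$
\frac12\log\frac\Sigma Q=R-\frac12\log(1-Ns). \tag{F-2}
$$

In (7), let $U$ be binary with $\Pr(U=1)=\alpha$. Given $U$, use independent centered Gaussian inputs and a Gaussian test channel, as follows.

- If $U=1$, the input variances are $1/\alpha$ and $1+P_2-1/\alpha$, and $\operatorname{Var}(S|V,U=1)=1/(\alpha s_*)-N$.
- If $U=0$, the input variances are $0$ and $1+P_2$, and $V$ is constant.

For $\alpha$ near $\alpha_0$ and large $Q$, this choice is admissible and meets both power constraints. The first bound in (7) is $\alpha R_*$. The other two both equal

$$
\frac12\log\frac\Sigma Q+\frac\alpha2\log(1-N\alpha s_*)-(1-\alpha)\,\mathsf C(N/Q).
$$

By (F-1) and (F-2), this exceeds $R$ at $\alpha=\alpha_0$ when $Q$ is large. Increasing $\alpha$ slightly makes all three bounds exceed $R$. ∎

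### G. Proofs of Theorems 4 and 5

*1) Theorem 4, direct part.* When only Encoder 2 has a state, [4, Theorem 2] shows that the rates

$$
\begin{aligned}
R_1&<I(X_1;Y|X_2,V),\\
R_2&<I(X_2,V;Y|X_1)-I(V;S|X_2),\\
R_1+R_2&<I(X_1,X_2,V;Y)-I(V;S|X_2)
\end{aligned}
$$

are achievable for laws $P_SP_{X_1}P_{X_2}P_{V|S,X_2}$ that meet the power constraints. Take full-power Gaussian inputs and the test channel of Proposition 1. After quantization and closure, this gives (9).

*2) Theorem 4, converse part.* Put $T=X_2+S$, and apply Corollary 1 with $W=W_2$. Equations (E-1) and (E-2), and the bounds on $D$, hold with $W_2$ in place of $W_c$. Up to $o(n)$, Fano's inequality gives

$$
\begin{aligned}
nR_1&\le I(X_1;Y|W_2),\\
nR_2&\le h(T+Z)-h(T+Z|W_2),\\
n(R_1+R_2)&\le h(Y)-h(T+Z|W_2).
\end{aligned}
$$

Corollary 1 and the maximum entropy bound give (9), with $\psi$ in place of $\mathsf C$ in the first inequality. If $R_1\ge R_*$ or $P_1\ge s_*(Q+N)$, the argument of $\psi$ is at least $s_*$. The two functions then agree. ∎

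*3) Theorem 5, direct part.* For a Z-channel, the Han–Kobayashi region [19], [18, Chapter 6] contains the pairs with

$$
\begin{aligned}
R_1&\le I(X_1;Y_1),\\
R_2&\le I(X_2;Y_2|U),\\
R_1+R_2&\le I(X_1;Y_1|U)+I(U,X_2;Y_2),
\end{aligned}
$$

for laws $P_{U,X_1}P_{X_2}$. Gaussian variables with $\operatorname{Var}(X_1|U)=p$ give (10).

*4) Theorem 5, converse part.* Put $T=\sqrt g\,Y_1$ and $N=1-g$, and let $Z\sim\mathcal N(0,NI)$ be independent of everything else. Then $(X_2,Y_2)$ has the law of $(X_2,X_2+T+Z)$.

Define $D$ by Corollary 1, with $W$ constant. The corollary gives $D\le g(1+P_1)$. Also,

$$
n\mathsf C(N/D)=I(Z;T+Z)\le I(Z;T+Z|X_1)=n\mathsf C(N/g),
$$

so $D\ge g$. Thus $D=g(1+p)$ for some $p\in[0,P_1]$, and $N+D=1+gp$.

Up to $o(n)$, Fano's inequality gives

$$
nR_1\le h(T)-\frac n2\log(2\pi eg),\qquad nR_2\le I(X_2;Y_2)=h(Y_2)-h(T+Z).
$$

The first of these implies the first bound in (10). Adding the two, and bounding $h(Y_2)$ by the Gaussian entropy, gives the third. Corollary 1 gives $R_2\le\psi(P_2/(1+gp))$. Under either hypothesis of the theorem, the argument of $\psi$ is at least $s_*$, which gives the second bound. ∎
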